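# The Exact Sample Exponent of Stochastic Gradient Descent for Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alecton, a rescaled form of stochastic gradient descent (SGD) due to De Sa, Olukotun and Ré, recovers a constant-rank $n\times n$ matrix from $O(n\log n)$ noisy entries. It starts at random and assumes only that the noise has bounded variance. We show that no step size scheme extends this guarantee to the SGD iteration ordinarily used for matrix completion. For one fixed noise distribution of unit variance, and for every incoherent positive semidefinite matrix of constant rank, that iteration needs $n^{32/23-o(1)}$ steps to reach constant relative error. This holds even if each step size is chosen with knowledge of the matrix and the entire past. The exponent is exact: a constant step size converges from a random start in $n^{32/23+o(1)}$ steps, under every noise distribution of bounded variance.

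## 1 Introduction

We determine how many samples SGD needs to solve

$$\text{minimize}\quad \mathbf E\big[(y_i^Ty_j-z)^2\big]\qquad\text{subject to}\quad Y\in\mathbb R^{n\times p}.\tag{1}$$

Here $y_1,\dots,y_n$ are the rows of $Y$, the pair $(i,j)$ is uniformly random, and $z=A_{ij}+\xi$ is a noisy entry of a low-rank matrix $A$. With a fresh sample at each step, the update is

$$Y_{k+1}=Y_k-\eta_k\,(y_i^Ty_j-z)\,(e_ie_j^T+e_je_i^T)\,Y_k .\tag{2}$$

We call this *entrywise SGD*. It is the symmetric form of the iteration used in large-scale matrix completion [2, 3].

De Sa, Olukotun and Ré [1] observed that SGD on a low-rank factorization can diverge, and repaired it with a step size that depends on the iterate. Their algorithm, Alecton, succeeds from a random start in $O(n\log n)$ steps under a variance bound alone. Its derivation samples $A$ but treats the cubic part of the gradient, $YY^TY$, exactly. Iteration (2) samples both parts. We ask whether some step size scheme gives (2) the same guarantee, and if not, how close one can come. Our results are as follows.

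- **A polynomial lower bound for every step size rule.** There is a fixed noise distribution of variance one under which (2) needs $n^{32/23-o(1)}$ steps. The bound holds for every incoherent matrix, every constant $p$, and random initializations of every scale.
- **A matching upper bound.** With $p$ equal to the rank and a constant step size just below $n^{-9/23}$, iteration (2) converges from a Gaussian start in $n^{32/23+o(1)}$ steps. It needs no clipping, projection or regularizer, and the analysis uses only the variance of the noise.
- **A polynomial loss under every power-law tail.** Noise with tail $t^{-q}$ forces $n^{1+1/(2q-1)-o(1)}$ steps. So no finite number of moments restores a near-linear rate.

### 1.1 Related Work

The closest analysis of (2) is by Jin, Kakade and Netrapalli [3]. They prove convergence in near-linear time, for noiseless entries and from a spectral warm start. Zhang, Chiu and Zhang [4] give a local analysis of a preconditioned version. Global guarantees are known for a regularized objective [5], and for full-batch gradient descent with small initialization [6]. Offline estimators for heavy-tailed matrix completion use truncation or the Huber loss [7, 8]. To our knowledge, no earlier work gives a polynomially superlinear lower bound for (2), or a global guarantee for (2) under a variance bound.

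Existing lower bounds have other sources. The one in [1] concerns the dependence of Alecton on the target accuracy. Those of Ben Arous, Gheissari and Jagannath [9] and Dey [10] measure the time needed to leave an uninformative start, which is of order $n\log n$ for eigenvector problems. Drori and Shamir [11] treat adaptive step sizes on specially constructed objectives.

We borrow several ideas. Hutzenthaler, Jentzen and Kloeden [12] showed that rare events destabilize explicit schemes with superlinear drift. Dos Reis, Engelhardt and Smith [13] observed numerically that one such event can corrupt a whole particle system. Our upper bound uses stopped supermartingales as in [1], the normalization of the iterate familiar from the noisy power method [14], and a gradient inequality from [3].

## 2 Algorithm and Sampling Model

We scale the problem so that the entries of $A$ have order one.

**Condition 1 (Incoherence).** $A=V\Lambda V^T$, where $V\in\mathbb R^{n\times r}$ satisfies $V^TV=nI$ and has rows of squared norm at most $\mu$. The matrix $\Lambda$ is diagonal, with entries $1=\lambda_1\ge\dots\ge\lambda_r\ge\lambda>0$.

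In particular $|A_{ij}|\le\mu$. The parameters $r,p,\mu,\lambda$ are fixed as $n\to\infty$, and constants $c,C$ may depend on them. "With high probability" means with probability $1-o(1)$.

Let $\mathcal F_k$ contain everything that precedes the $k$th sample, including $Y_0$ and any randomness used to choose step sizes. The pair $(i,j)$ is uniform on $\{1,\dots,n\}^2$ and independent of $\mathcal F_k$.

**Condition 2 (Variance).** Given $\mathcal F_k$ and $(i,j)$, the noise $\xi$ has mean zero and variance at most one.

**Condition 3 (Tail of index $q\ge2$).** The noise is independent of $\mathcal F_k$ and $(i,j)$. Its law does not depend on $n$ or $k$, and $\mathbf P(|\xi|\ge t)\ge t^{-q-o(1)}$ as $t\to\infty$.

These conditions are compatible for $q=2$. For example, take a symmetric law with tail proportional to $t^{-2}\log^{-2}t$ for large $t$, scaled to unit variance.

**Definition 1.** A *step size rule* is any sequence $\eta_k\ge0$ such that $\eta_k$ is $\mathcal F_k$-measurable. It may depend on $A$ and on the law of the noise.

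**Analysis.** When $(i,j)$ is sampled, we call each of the two rows the *partner* of the other. Row $i$ becomes

$$y_i'=(I-\chi\eta\,y_jy_j^T)\,y_i+\chi\eta z\,y_j,\tag{3}$$

where $\chi=1$ if $i\ne j$ and $\chi=2$ if $i=j$. Alecton's update is linear and has no term in $y_jy_j^T$. That term is harmless while $\eta\|y_j\|^2\le1$. Beyond this point the partner is *hot*, and it can multiply the norm of $y_i$ by about $\eta\|y_j\|^2$.

## 3 Convergence Analysis

Let $u$ be the first column of $V$, and set

$$L(Y)=n^{-2}\|YY^T-A\|_F^2,\qquad s(Y)=n^{-1}\|Y\|_F^2,\qquad b(Y)=n^{-1}Y^Tu .$$

The zero matrix has $L\ge1$.

**Definition 2.** An iterate is *accurate* if $L\le1/4$. It is *live* if $s\le2p+1$ and $\|b\|\ge1/2$.

A Gaussian initialization of any scale has $\|b\|^2/s\to0$ in probability, so with high probability it is not live.

**Theorem 1.** *Assume Conditions 1–3, and suppose that with high probability $Y_0$ is not live. Fix $\epsilon_0>0$, and run (2) with any step size rule. With high probability, none of $Y_0,\dots,Y_T$ is accurate, where*

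*(a) $T=\lfloor n^{32/23-\epsilon_0}\rfloor$ if $q=2$;*

*(b) $T=\lfloor n^{1+1/(2q-1)-\epsilon_0}\rfloor$ for general $q$.*

**Theorem 2.** *Assume Conditions 1 and 2 with $p=r$, and let $Y_0$ have independent standard normal entries. Fix $\beta>9/23$, and run (2) with the constant step size $\eta=n^{-\beta}$. With high probability,*

$$L(Y_{k_*})\le\eta^{1/7},\qquad\text{where } k_*=\big\lceil\tfrac12n^{1+\beta}\log^2n\big\rceil .$$

### 3.1 Cascade Technique

The proofs are in Appendix A. This section is an informal account of where the exponent comes from.

With step size $\eta$, the iterate takes about $n/\eta$ steps to move by a constant amount. Suppose that typical rows have norm of order one during this time. Large rows then arise in two ways.

- A noise value of size $M/\eta$ creates a row of norm $M$. This happens about $n\eta/M^2$ times, so the largest such *outlier* has $M=\sqrt{n\eta}$.
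- A set of $N_1$ hot rows of norm $M_1$ meets a set of $N_2$ rows of norm $M_2$ about $N_1N_2/(n\eta)$ times. Each meeting creates a row of norm $\eta M_1^2M_2$.

An outlier passes on a larger norm to an ordinary row only if $M>1/\eta$. This would give the threshold $\eta=n^{-1/3}$. Smaller steps are still unstable, because the descendants of an outlier are numerous enough to meet each other:

| Rows | Origin | Number | Norm |
|---|---|---|---|
| $P$ | the largest outlier | $1$ | $M$ |
| $K$ | $P$ meets ordinary rows | $1/\eta$ | $\eta M^2$ |
| $Q$ | $K$ meets $K$ | $1/(n\eta^3)$ | $\eta^4M^6$ |
| $P'$ | smaller outliers | $n^2\eta^5$ | $(n\eta^4)^{-1/2}$ |
| $K'$ | $P'$ meets ordinary rows | $n^2\eta^4$ | $1/(n\eta^3)$ |
| new $P$ | $Q$ meets $K'$ | $1$ | $\eta^6M^{12}/n$ |

For $M=\sqrt{n\eta}$, the last row is larger than the first exactly when $n^9\eta^{23}>1$. The cycle then repeats with growing norms.

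To prove Theorem 1, we first show that an accurate iterate is preceded by a long run of live iterates. We then show that if the rule is fast, this run contains enough steps of a single large scale to carry out the cascade. To prove Theorem 2, we must rule out every other cascade. We do so with an explicit bound on the number of rows of each norm, which both mechanisms preserve.

## 4 Application Examples

### 4.1 Comparison with Alecton

From the same observations, form $\tilde A=nz\,e_ie_j^T$. This matrix has rank at most one and mean $A/n$. For any $W\succeq0$ and any vector $w$,

$$\mathbf E\big[w^T\tilde A^TW\tilde Aw\big]\le(\mu^2+1)\,\mathrm{tr}(W)\,\|w\|^2,\qquad \mathbf E\big[(w^T\tilde Aw)^2\big]\le(\mu^2+1)\|w\|^4 .$$

So the variance and rank conditions of [1] hold with constant parameters. By Theorem 1 of that paper, Alecton reaches any fixed angular accuracy with constant probability in $O(n\log n)$ steps. A separate averaging phase then recovers the scale. On the same data, entrywise SGD is slower by a factor $n^{9/23-o(1)}$.

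### 4.2 Adaptive Step Sizes

Definition 1 includes all deterministic schedules, steps computed from the exact loss or from $\|Y_k\|$, and steps computed from earlier gradients. It also includes a rule that watches for hot rows and slows down when one appears. None of these improves on the exponent of a constant step size.

The definition excludes rules that inspect the current sample, such as clipping or row-dependent steps. Theorem 1 also says nothing against projecting the iterate, or rescaling it afterward as Alecton does.

### 4.3 Noise with More Moments

Student noise with $q>2$ degrees of freedom, scaled to unit variance, satisfies Condition 3. With $q=3$, for instance, every step size rule needs $n^{6/5-o(1)}$ steps.

## 5 Conclusion

Under a variance bound, the optimal sample exponent of entrywise SGD over all step size rules is $32/23$. The near-linear guarantee of [1] therefore cannot be transferred to this iteration by a choice of step size. Our results are asymptotic and concern symmetric matrices of constant rank. We do not claim that part (b) of Theorem 1 is tight for $q>2$.

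## A Proofs of Main Results

### A.1 Preliminaries

A prime denotes the value after one step, and $\mathbf E_k$ denotes expectation given $\mathcal F_k$. We write $\Delta=Y'-Y$, $R=YY^T-A$ and $\omega=y_i^Ty_j$. Since $\Delta$ has at most two nonzero rows,

$$\|V^T\Delta\|_F\le\sqrt{2\mu}\,\|\Delta\|_F .\tag{4}$$

We use the following consequence of optional stopping. If $Z_k\ge0$ and $\mathbf E_kZ_{k+1}\le Z_k+c$ before a stopping time $\rho$, then

$$\mathbf P\Big(\max_{k\le\rho\wedge N}Z_k\ge x\Big)\le(\mathbf EZ_0+cN)/x .\tag{5}$$

The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $\zeta_k\in[0,M]$ be $\mathcal F_{k+1}$-measurable, with $\mathbf E_k\zeta_k\le\pi_k$ for $\mathcal F_k$-measurable $\pi_k$. Over any fixed interval of times, $\mathbf P(\sum\zeta_k\ge2\sum\pi_k+Mx)\le e^{-x}$.*

**Lemma 2 (Envelope).** *Fix $0<g\le0.01$ and $\delta=g/10$. Let $D(a)=0$ for $a\le0$, and otherwise define $D$ by*

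| Piece | Range of $a$ | $D(a)$ |
|---|---|---|
| I | $(0,\,2-g]$ | $9+a/2-3\delta$ |
| II | $(2-g,\,6-g]$ | $17+a/2-2\delta$ |
| III | $(6-g,\,10-g]$ | $18+a-2\delta$ |
| IV | $(10-g,\,12-g]$ | $26+a-\delta$ |
| V | $(12-g,\,14-g]$ | $18+2a-\delta$ |
| VI | $(14-g,\,\infty)$ | $46-2g-\delta$ |

*Then $D$ is nondecreasing, and*

*(a) $D(a)\le18+2a-\delta$ for $a>0$;*

*(b) $D(2a-18+\delta/2)\le D(a)-18-\delta/2$ for $8\le a\le14-g$;*

*(c) $D(a+a')\le D(a)+D(a')$ for $a,a'\ge0$;*

*(d) $D(a)\ge4a-12-2\delta$ for $0\le a\le14-g$.*

**Lemma 3 (cf. [3]).** *If $p=r$ and $B=V^TY/n$ is invertible, then $\|R\|_F^2\le2n^{-1}\|B^{-1}\|_F^2\,\|RY\|_F^2$.*

### A.2 Proof of Theorem 1

We may assume that $\epsilon_0$ is small. Write $T=\lfloor n^{1+\beta_0}\rfloor$, so that $0<\beta_0<0.4$. We measure time by the *clock*

$$t_k=\frac1n\sum_{l<k}\bar\eta_l,\qquad \bar\eta_l=\min(\eta_l,\sqrt n).$$

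**Lemma 4 (No Sudden Success).** *There is $c_0>0$ such that the following holds with high probability. Whenever $k\le k'\le T$, $t_{k'}-t_k\le c_0$ and $Y_{k'}$ is accurate, $Y_k$ is live.*

*Proof.* An accurate iterate has $\|Y\|^2\le3n/2$, hence $s\le3p/2$. It also has $\|b\|^2\ge1/2$, because $n^{-2}u^TRu=\|b\|^2-1$.

We first show that $s$ cannot fall quickly. Let $\ell=(\|Y\|_F^2-\|Y'\|_F^2)_+$. Then

$$\ell\le4\eta(\omega^2+|z\omega|)\qquad\text{and}\qquad\ell\le4\min(\|y_i\|^2,\|y_j\|^2).$$

The first bound follows from $\langle Y,\Delta\rangle=-2\eta(\omega-z)\omega$. The second is clear for $i=j$. For $i\ne j$, put $N=\|y_i\|^2+\|y_j\|^2$ and $v=\eta(\omega-z)$. The change in $\|Y\|_F^2$ is $v^2N-4v\omega\ge-4\omega^2/N$, which gives the bound. Using the first bound for $\eta_k\le\sqrt n$ and the second otherwise, we obtain $\mathbf E_k\ell\le C\bar\eta_k(1+s)^2$.

At most $4n^{0.1}$ rows have squared norm above $n^{0.9}(1+s)/4$. So $\ell>n^{0.9}(1+s)$ has probability at most $16n^{-1.8}$ at each step, and with high probability it never occurs before $T$. At any other step, $\phi=1/(1+s)$ increases by at most

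$$\frac{2\ell}{n(1+s)^2}\le2n^{-0.1}.$$

These increments have conditional mean at most $C\bar\eta_k/n$. Apply Lemma 1 with $x=\log^2n$, and take a union bound over intervals. With high probability,

$$\phi_{k'}\le\phi_k+C(t_{k'}-t_k)+o(1)\qquad\text{for all }k\le k'\le T .$$

For small $c_0$, this gives $s\le2p+1$ at all times between $k$ and $k'$.

Next consider the steps at which $s\le2p+1$ both before and after. By (4), each of them changes $b$ by at most $Cn^{-1/2}$. Moreover, when $s\le2p+1$,

$$\mathbf E_k\|\Delta\|_F\le\eta_k\,\mathbf E_k\big[(\|y_i\|\|y_j\|+|z|)(\|y_i\|+\|y_j\|)\big]\le C\eta_k .$$

So these changes also have conditional mean at most $C\bar\eta_k/n$. By Lemma 1 again, $\|b_{k'}-b_k\|\le Cc_0+o(1)$. For small $c_0$, we get $\|b_k\|\ge1/2$. ∎

Now choose $\epsilon>0$ sufficiently small in terms of $\epsilon_0$ and $q$. Put $\tau=n^{-\epsilon}$ and $\gamma=3\epsilon$. Let $\sigma_a$ be the first time at which $t_k\ge a\tau$. We say that *epoch $a$ survives* if $\sigma_{a+1}\le T$ and $Y_k$ is live for all $\sigma_a\le k\le\sigma_{a+1}$.

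**Lemma 5 (Cascade).** *For large $n$ and every $a$, the probability that epoch $a$ survives, given $\mathcal F_{\sigma_a}$, is at most $1/2$.*

*Proof.* We may assume that $Y_{\sigma_a}$ is live. Let $\rho$ be the earliest of $\sigma_{a+1}$, $T$, and the first non-live time after $\sigma_a$. The clock advances by at most $2\tau$ between $\sigma_a$ and $\rho$.

**Reduction to one scale.** Steps with $\eta_k<\tau n/(4T)$ advance the clock by at most $\tau/4$ in total. Divide the remaining steps into at most $2\log n$ classes: the class $\eta_k\ge\sqrt n$, and dyadic classes $\eta_k\in[\eta,2\eta)$ below it. Write the lower endpoint of a class as

$$\eta=n^{-\beta},\qquad -\tfrac12\le\beta\le\beta_0+2\epsilon .$$

Whether step $k$ belongs to a class is determined by $\mathcal F_k$. Group the steps of each class in $[\sigma_a,\rho)$ into consecutive *stages* of $m=\lceil n^{1-2\epsilon}/\eta\rceil$ steps.

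A step in a class advances the clock by at most $2\eta/n$. So in a surviving epoch, some class has at least $\tau n/(8\eta\log n)$ steps, and it completes a number of stages that tends to infinity. It suffices to show that, for a fixed class, a sufficiently large constant number of stages is completed with probability $O(\sqrt\tau)$. Fix the class from now on.

**Wear.** Whenever row $i$ is updated with partner $j$, at a step of any size, we say that it gains *wear*

$$\min\big\{1,\ 2\eta_k(\|y_j\|^2+|z|\|y_j\|)\big\}.$$

In a live state, a given row gains expected wear at most $C\bar\eta_k/n$.

Follow a row from a stopping time, called its *birth*, at which its norm is at least $1/4$. Call it *intact* while its wear since birth is at most $\sqrt\tau$. By (3), an intact row differs from its value at birth by at most

$$(e^{\sqrt\tau}-1)(1+\|y_i\|)=o(1)\,\|y_i\|,$$

where $y_i$ is that value. By Markov's inequality, a row ceases to be intact by time $\rho$ with conditional probability $O(\sqrt\tau)$. Hence, for any list of a prescribed number of births, more than half of its members stay intact until $\rho$, except with probability $O(\sqrt\tau)$. We discard this exceptional event for each of the boundedly many lists below.

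**Populations.** At time $\sigma_a$ we have $n^{-1}\sum_i|u_i|\|y_i\|\ge1/2$. Rows of norm below $1/4$ contribute at most $1/4$ to this average. Rows of norm above a large constant $C_1$ contribute at most $\sqrt\mu\,s/C_1\le1/8$. So at least $cn$ rows have norm in $[1/4,C_1]$. By pigeonhole, after reducing $c$, at least $cn$ of them lie within angle $\pi/10$ of a single line. We call these the *base*, with birth time $\sigma_a$.

A *population of type $(x,d)$* is a list of $\lceil n^x\rceil$ distinct rows. Each has, at its birth, norm at least $n^d$ and angle at most $\pi/10+o(1)$ with that line. Any two intact members of populations or of the base satisfy

$$|\omega|\ge\tfrac12\|y_i\|\|y_j\| .$$

We claim that a completed stage produces a population by either of the following rules, except with probability $O(\sqrt\tau)$.

- **(O)** Type $(x,d)$ can be produced if $d\ge\gamma$, $d+\beta\ge\gamma$, and $0\le x\le1+\beta-q(d+\beta)-\gamma$.
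- **(M)** Suppose we have *leaders* of type $(x_1,d_1)$, with $d_1\ge\gamma$ and $2d_1\ge\beta+\gamma$. Suppose we have *targets* of type $(x_2,d_2)$, with $x_2\ge\gamma$ and $d_2\ge0$; the base may serve as targets of type $(1,0)$. Then type $(x,\ 2d_1+d_2-\beta-\gamma)$ can be produced if $0\le x\le x_1+x_2+\beta-1-\gamma$.

For (O), record a birth at row $i$ when $i\ne j$ are intact base rows and $|\xi|\ge32n^{d+\beta}$. In the update

$$y_i'=y_i+\eta_k(z-\omega)y_j,\tag{6}$$

the quantities $y_i$, $\omega$ and $A_{ij}$ are bounded, and $\|y_j\|\ge1/5$. So $\|y_i'\|\ge n^d$, and $y_i'$ lies within angle $o(1)$ of the line through $y_j$. By Condition 3, each step of the stage gives a birth with conditional probability at least $n^{-q(d+\beta)-o(1)}$.

For (M), record a birth at row $i$ when $i$ is an intact target, $j\ne i$ is an intact leader, and $|\xi|\le2$. Then $|z-\omega|\ge\|y_i\|\|y_j\|/4$. So the second term of (6) has norm at least $\eta\|y_j\|^2\|y_i\|/4$, which is much larger than $\|y_i\|$. The new row therefore has the stated norm, and lies within angle $o(1)$ of the line through $y_j$. Since $\mathbf P(|\xi|\le2)\ge3/4$, each step gives a birth with conditional probability at least $cn^{x_1+x_2-2}$.

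In both cases, the probability bound applies as long as more than half of each list involved is intact, which is determined by the past. The bound multiplied by $m$ is at least $n^{x+\epsilon/2}$. By comparison with a binomial variable, there are at least $\lceil n^x\rceil$ births except with exponentially small probability. We keep the first $\lceil n^x\rceil$. A birth gives row $i$ wear $1$ as a target or base row, so the births occur at distinct rows. This proves the claim.

**The cascade.** A population with $x+2d\ge1+\gamma$ is incompatible with a live state, since its intact members force $s\ge cn^\gamma$. It remains to produce one in a bounded number of stages.

*Case 1: $\beta\le-q\gamma$.* Apply (O) with $d=\gamma-\beta$ and $x=1+\beta-(q+1)\gamma$. Then $x+2d=1-\beta-(q-1)\gamma\ge1+\gamma$.

*Case 2: part (a), with $-2\gamma<\beta\le0.36$.* Rule (O) gives type $\big(6\gamma,\ (1-\beta-7\gamma)/2\big)$. Apply (M) twice with the base as targets. This gives the types

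$$(\beta+5\gamma,\ 1-2\beta-8\gamma)\qquad\text{and then}\qquad(2\beta+4\gamma,\ 2-5\beta-17\gamma).$$

The leader conditions hold because $1-2\beta\ge0.28$ and $2-5\beta\ge0.2$. The last type has $x+2d=4-8\beta-30\gamma>1.1$.

*Case 3: part (a), with $0.36<\beta\le9/23-\epsilon_0/2$.* Rule (O) gives a population $P$ of type $(0,d)$ with $d=(1-\beta-\gamma)/2$. From any such $P$ with $d$ at least this large, five stages produce the following.

| Population | Rule (leaders, targets) | Type |
|---|---|---|
| $K$ | (M): $P$, base | $(\beta-\gamma,\ \ 2d-\beta-\gamma)$ |
| $Q$ | (M): $K$, $K$ | $(3\beta-1-3\gamma,\ \ 6d-4\beta-4\gamma)$ |
| $P'$ | (O) | $(2-5\beta+5\gamma,\ \ 2\beta-\frac12-3\gamma)$ |
| $K'$ | (M): $P'$, base | $(2-4\beta+4\gamma,\ \ 3\beta-1-7\gamma)$ |
| new $P$ | (M): $Q$, $K'$ | $(0,\ \ 12d-6\beta-1-16\gamma)$ |

All side conditions hold because $1-2\beta$, $2-5\beta$ and $3\beta-1$ are each at least $1/23$. The exponent $d$ increases by

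$$11d-6\beta-1-16\gamma\ \ge\ \frac{9-23\beta}{2}-22\gamma\ \ge\ 5\epsilon_0 .$$

After $O(1/\epsilon_0)$ rounds we have $d>1$.

*Case 4: part (b), with $\beta>-q\gamma$.* Choose an integer $Z$ with $1.5^Z\epsilon_0/2>2$. Apply (O) with $x=Z(q+1)\gamma$ and the largest permitted $d$. Since $\beta\le1/(2q-1)-\epsilon_0+2\epsilon$,

$$d-\beta=\frac{1-(2q-1)\beta-\gamma-x}{q}\ge\frac{\epsilon_0}2 .$$

Now apply (M) $Z$ times, with the base as targets and the latest population as leaders. Each application can be made with $x$ reduced by $(q+1)\gamma$. It replaces $d-\beta$ by $2(d-\beta)-\gamma\ge1.5(d-\beta)$. At the end, $d>1$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 4, with $Y_0$ not live. Suppose $Y_{k'}$ is accurate for some $k'\le T$. Then $t_{k'}>c_0$, and every iterate in the preceding $c_0$ units of clock time is live. So at least $c_0/\tau-3$ consecutive epochs survive. At most $n$ epochs begin by time $T$. By Lemma 5, such a run has probability at most $n\,2^{3-c_0n^\epsilon}=o(1)$. ∎

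### A.3 Proof of Theorem 2

Put $h=2\eta/n$ and $\theta=\eta^{-1/18}$. Then $hk_*\sim\log^2n$, and $n=\theta^\nu$ with $\nu=18/\beta<46$. Choose $g\le0.01$ with $\nu<46-3g$. Take $D$ and $\delta$ from Lemma 2, and in this section let $\epsilon=\delta/8$. Constants may now also depend on $\beta$.

**Levels.** We give each row a nondecreasing *level* $a_i\in\{0,\epsilon,2\epsilon,\dots\}$, initially zero. Call row $j$ *hot* if $a_j>9-\epsilon$. When row $i$ is updated with partner $j$, its *kick* is $\kappa=2\eta|z|\|y_j\|$. Its new level is the least multiple $a\ge a_i$ of $\epsilon$ such that

$$\theta^a\ge\kappa,\qquad\text{and, if $j$ is hot,}\qquad a\ge a_i+2a_j-18+3\epsilon .$$

In particular, a hot partner always raises the level.

**Potentials.** Define

$$S=Y^TY/n,\qquad B=V^TY/n,\qquad X=YB^{-1},$$

$$\psi_1=\|X\|_F^2/n,\qquad\psi_2=\|B^{-1}\|_F^2,\qquad\Psi=\psi_1+\tfrac\lambda2\psi_2 .$$

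For one step, let $\Xi=\Delta B^{-1}$ and $G=V^T\Xi/n$. Then $B'=(I+G)B$. The step is *long* if $\|G\|>1/2$ or $\|\Delta\|_F^2>n$.

A state is *regular* if the following hold.

- (R1) $s\le\log^3n$.
- (R2) $\|y_i\|\le\theta^{a_i+\epsilon}$ for all $i$.
- (R3) For each level $a>0$, at most $n\theta^{-D(a)}$ rows have level at least $a$.
- (R4) $B$ is invertible and $\Psi\le n\log^2n$.

Since $46-2g-\delta>\nu$, condition (R3) implies that no level exceeds $14-g$. Let $\rho$ be the first time at which the state is not regular or the preceding step was long.

The matrix $\sqrt n\,B_0$ is an $r\times r$ standard Gaussian matrix, and $\psi_1\le s\psi_2$. So with high probability the initial state has $s\le2r$, $\max_i\|y_i\|\le\log n$ and $\Psi\le n\log n$. We condition on such a $Y_0$.

**Lemma 6 (Row Bound).** *The probability that $\rho\le k_*$ and (R2) or (R3) fails at time $\rho$ is $o(1)$.*

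*Proof.* Consider (R3). It suffices to treat the finitely many levels up to the first one above $14-g$. A row can reach level at least $a$ from below in two ways.

First, its kick may exceed $\theta^{a-\epsilon}$. Before $\rho$, Chebyshev's inequality bounds the probability of this by $C\eta^2s\,\theta^{-2a+2\epsilon}$ per step. The expected number of such events before $\rho\wedge k_*$ is at most

$$Cn\log^5n\cdot\theta^{-18-2a+2\epsilon}\le Cn\log^5n\cdot\theta^{-D(a)-\delta/2},$$

by Lemma 2(a).

Second, it may have level $a'$ and a hot partner of level $a''$, where $a<a'+2a''-18+\delta/2$. Monotonicity and parts (c) and (b) of Lemma 2 give

$$D(a)\le D(a')+D(2a''-18+\delta/2)\le D(a')+D(a'')-18-\delta/2 .$$

By (R3), such a pair of levels is sampled with probability at most $2\theta^{-D(a')-D(a'')}$ per step. This includes the case $i=j$. There are boundedly many pairs of levels, and $k_*\le n\theta^{18}\log^2n$. So the expected number of these events is at most $Cn\log^2n\cdot\theta^{-D(a)-\delta/2}$.

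Markov's inequality now shows that (R3) fails with probability $o(1)$.

Consider (R2). By (3), an update before $\rho$ gives

$$\|y_i'\|\le\begin{cases}\|y_i\|+\kappa&\text{if $j$ is not hot,}\\ 2\theta^{2a_j+2\epsilon-18}\|y_i\|+\kappa&\text{if $j$ is hot.}\end{cases}$$

If the level rises, it follows that $\|y_i'\|\le3\theta^{a_i'}\le\frac12\theta^{a_i'+\epsilon}$. The bound $\frac12\theta^{a_i+\epsilon}$ also holds initially.

If the level does not rise, then $j$ is not hot, and the ratio $\|y_i\|/\theta^{a_i+\epsilon}$ grows by at most $\kappa\theta^{-a_i-\epsilon}\le\theta^{-\epsilon}$. For a fixed row, the conditional means of these increments sum to at most $C\theta^{-\epsilon}\log^{3.5}n$. By Lemma 1, the increments sum to less than $1/2$, except with probability $\exp(-c\theta^\epsilon)$. A union bound over rows completes the proof. ∎

**Lemma 7 (Drift).** *With high probability, $\rho>k_*$. Moreover, for $k<\rho$,*

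$$\mathbf E_k\Psi'\le(1-\lambda h/2)\Psi+2rh,\tag{7}$$

$$\mathbf E_kL'\le(1-2h/\psi_2)L+h\theta^{-4},\tag{8}$$

*where $\Psi'$ and $L'$ are replaced by zero if the step is long.*

*Proof.* In a regular state, Lemma 2(d) gives $n^{-1}\sum_i\|y_i\|^4\le C\theta^{12+3\delta}$. Also,

$$\|\Delta\|_F^2\le2\eta^2(\omega-z)^2(\|y_i\|^2+\|y_j\|^2).$$

Therefore

$$\mathbf E_k\|\Delta\|_F^2\le C\eta^2s\Big(1+\frac1n\sum_i\|y_i\|^4\Big)\le nh\theta^{-5}.\tag{9}$$

Together with (4), this gives

$$\mathbf E_k\|\Xi\|_F^2\le nh\theta^{-5}\psi_2,\qquad\mathbf E_k\|G\|^2\le Ch\theta^{-5}\psi_2/n .\tag{10}$$

By (9), (10) and (R4), a long step occurs before $\rho\wedge k_*$ with probability $O(\theta^{-5}\log^4n)=o(1)$.

The mean step is $\mathbf E_k\Delta=-hRY/n=h(V\Lambda B-YS)$. Since $\|B\|_F^2\le s$ and $\|S\|_F^2\ge s^2/r$,

$$\mathbf E_ks'\le s+2h(s-s^2/r)+h\theta^{-5}\le s+rh .$$

By (5), condition (R1) fails with probability $o(1)$.

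For a step that is not long, $X'=(X+\Xi)(I+G)^{-1}$ and $(B')^{-1}=B^{-1}(I+G)^{-1}$. Expanding the inverse gives

$$\psi_1'\le\psi_1+\tfrac2n\langle X,\Xi-XG\rangle+C\big(\tfrac1n\|\Xi\|_F^2+\psi_1\|G\|^2\big),$$

$$\psi_2'\le\psi_2-2\langle B^{-1},B^{-1}G\rangle+C\psi_2\|G\|^2 .$$

Expanding $R'=R+\Delta Y^T+Y\Delta^T+\Delta\Delta^T$, and using $\|R\|_F\le Cn(1+s)$, gives

$$L'\le L+4n^{-2}\langle RY,\Delta\rangle+C(1+s)\|\Delta\|_F^2/n .$$

For large $C$, all three right-hand sides are nonnegative for every $\Delta$, by Cauchy–Schwarz. So the three bounds also hold for a long step, with zero on the left.

We now take expectations. We have

$$\mathbf E_kG=h(\Lambda-BSB^{-1}),\qquad\mathbf E_k[\Xi-XG]=h(V-X)\Lambda .$$

Using $V^TX=nI$, the identity $\mathrm{tr}(B^{-T}SB^{-1})=\psi_1$, (10) and (R4), we find

$$\mathbf E_k\psi_1'\le\psi_1+2h(r-\lambda\psi_1)+o(h)\Psi,$$

$$\mathbf E_k\psi_2'\le\psi_2+2h(\psi_1-\lambda\psi_2)+o(h)\Psi .$$

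Adding $\lambda/2$ times the second to the first gives (7). By (5), condition (R4) then fails after a step that is not long with probability $o(1)$. Together with Lemma 6, this shows that $\rho>k_*$ with high probability.

Finally, Lemma 3 gives

$$4n^{-2}\langle RY,\mathbf E_k\Delta\rangle=-4hn^{-3}\|RY\|_F^2\le-2hL/\psi_2 .$$

With (9), this proves (8). ∎

*Proof of Theorem 2.* By (7), for $k_*/2\le k\le k_*$,

$$\mathbf E[\Psi_k;\ k<\rho]\le n\log n\cdot e^{-\lambda hk/2}+4r/\lambda\le C .$$

By Markov's inequality, the sum of $h\psi_2$ over these times is at most $\log^{2.5}n$ with high probability. By Cauchy–Schwarz, the sum of $h/\psi_2$ is then at least $c\log^{1.5}n$.

Before $\rho$ we have $\psi_2\ge1/s$, so $2h/\psi_2<1$. Define

$$\Gamma_k=\min\Big\{\theta^3,\ \prod_{l<k}\big(1-2h/\psi_{2,l}\big)^{-1}\Big\},$$

where $\psi_{2,l}$ is the value of $\psi_2$ at time $l$. The previous paragraph shows that $\Gamma_{k_*}=\theta^3$ with high probability.

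The variable $\Gamma_{k+1}$ is $\mathcal F_k$-measurable, and $\Gamma_{k+1}(1-2h/\psi_{2,k})\le\Gamma_k$. Hence (8) gives

$$\mathbf E\big[\Gamma_{k_*}L(Y_{k_*});\ k_*<\rho\big]\le L(Y_0)+hk_*\theta^{-1}\le C .$$

By Markov's inequality and Lemma 7, with high probability $L(Y_{k_*})\le\theta^{-3}\log n\le\eta^{1/7}$. ∎

## B Proofs of Lemmas

*Proof of Lemma 1.* We have $e^v\le1+2v$ on $[0,1]$. So $\exp\big(\sum(\zeta_k-2\pi_k)/M\big)$ is a supermartingale, and Markov's inequality applies. ∎

*Proof of Lemma 2.* Monotonicity and (d) follow by checking the endpoints of the pieces. Each of the formulas I–V bounds $D$ from above on its own piece and on all earlier pieces. Formula V also bounds $D$ on piece VI. This proves (a).

For (b), let $a^*=2a-18+\delta/2$.

- If $a$ is in piece III, then $a^*\le2-g$, and $D(a^*)\le a-\frac{11}4\delta$.
- If $a$ is in piece IV, then $a^*\le6-g$, and $D(a^*)\le8+a-\frac74\delta$.
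- If $a$ is in piece V, then $a^*\le10-g$, and $D(a^*)\le2a-\frac32\delta$.

In each case the bound is at most $D(a)-18-\delta/2$.

Part (c) is immediate if either argument is zero or lies in piece VI. Otherwise let $f(a)=D(a)-a$. On pieces I–V, the function $f$ is at least

$$8+2\delta,\qquad14+3\delta,\qquad18-2\delta,\qquad26-\delta,\qquad29,$$

respectively. In the other direction, $f\le18$ on $(0,10-g]$, $f\le26$ on $(0,12-g]$, and $f\le32$ on $(0,\infty)$. We check the pairs of pieces containing $a$ and $a'$.

- For I and I, we have $D(a+a')\le17+(a+a')/2\le D(a)+D(a')$.
- For I and II, we have $a+a'\le8$ and $f(a)+f(a')\ge22$.
- For I and III, or II and II, we have $a+a'\le12-2g$ and $f(a)+f(a')\ge26$.
- For every other pair, $f(a)+f(a')\ge32$.

So $f(a+a')\le f(a)+f(a')$ in every case. ∎

*Proof of Lemma 3.* Let $X=YB^{-1}$, and let $\Pi$ be the orthogonal projection onto its column space. Since $V^TX=nI$, we have $A=AXV^T/n$ and $\sigma_{\min}(X)\ge\sqrt n$. Since $(I-\Pi)Y=0$,

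$$(I-\Pi)R=-(I-\Pi)A=(I-\Pi)RXV^T/n .$$

Thus $\|(I-\Pi)R\|_F\le\|RX\|_F/\sqrt n$. Also $\|\Pi R\|_F=\|R\Pi\|_F\le\|RX\|_F/\sqrt n$. Add the squares of these two bounds, and use $\|RX\|_F\le\|RY\|_F\|B^{-1}\|_F$. ∎
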